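# Multitasking Bandits: A Short Regret Proof by Disjoint Translates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multitasking bandit* problem an agent takes $B$ of $n$ actions in each of $T$ rounds and keeps the largest of their rewards. Falck and Orton showed that, with full feedback, 'Follow the Perturbed Multiple Leaders' has expected regret $O(T^{1/(B+1)}(\log n)^{B/(B+1)})$ against the best single action. Their proofs count how often the leaders are overtaken and then work out the leaders' conditional joint distribution. Can these steps be avoided? We give a short proof resting on one observation: the set of perturbations for which the leaders win narrowly has disjoint integer translates, and their probabilities form a geometric series. This recovers both existing forms of the regret bound, for all parameters and with no loss in the constants. Finally, by a separate argument, we show that for $B\geqslant2$ the same algorithm can be tuned to have regret at most $\ln n/\ln B$ over any horizon.

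# Chapter 1: Introduction

A computer with several processors can try several solvers on each incoming task and keep the best answer. Over a long stream of tasks one would like it to learn which solvers to try, and to do nearly as well as the best single solver would have done.

Falck [Fal22] calls this the *multitasking bandit problem*. That dissertation, and the accompanying paper of Falck and Orton [FO22], study an algorithm called 'Follow the Perturbed Multiple Leaders' (**FPML**), which adds exponential noise to each action's total reward and takes the $B$ highest scorers. Their main theorem [Fal22, Theorem 3.7] bounds its expected regret by

$$O\left(T^{\frac1{B+1}}(\log n)^{\frac B{B+1}}\right).$$

Our purpose is to prove this theorem more simply.

## 1.1 Contributions and structure

- We prove the main theorem from one translation lemma and a telescoping sum, using no earlier results. The same inequality contains the parametric bound of [Fal22] and the small-cost bound of [FO22] (Chapter 3).
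- As a supplement, we remove the dependence on $T$ when $B\geqslant2$ and give a matching lower bound (Chapter 4). The proof of the main theorem does not use this material.

Chapter 2 recalls the problem and the algorithm, and Chapter 5 compares the old and new proofs.

## 1.2 Related work

The case $B=1$ is 'Follow the Perturbed Leader', due to Hannan [Han57] and Kalai and Vempala [KV05]. Hartline [Har26] gives a recent exposition using geometric noise and coin flips.

For general $B$ we know of two proofs, both extending the argument of [KV05]. Falck [Fal22] bounds the noiseless regret by a count of overtaking rounds (Lemma 3.3 there) and repeats the argument with noise (Lemma 3.4). A conditional independence property of order statistics is then established (Lemma A.1) and combined with memorylessness (Proposition 3.5). Falck and Orton [FO22, Lemmas 3 and 4] take the same route to a bound that scales with the algorithm's cost.

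Bhaskara et al. [Bha+23] showed that a different algorithm, which keeps the better of two *independent* draws from a single-action learner, has regret $O(\log n)$. Di Gregorio et al. [DiG+26] analyse such pairs of draws through their variance. Horizon-free regret is thus already known to be attainable for $B\geqslant2$. These results do not cover **FPML**, whose $B$ actions all come from one perturbation.

## 1.3 Attribution

The algorithm and the main theorem are due to Falck and Orton, as is the idea of bounding the probability that all $B$ leaders are within one unit of the best remaining action. Tracking the top perturbed score and shifting exponential noise at a known cost in density both appear in [KV05]. Abernethy et al. [Abe+14] use the expected top score as a potential. Our translation argument is related to Ta-Shma's proof of the Isolation Lemma [TaS15], which shifts the winner's weights injectively to make it win outright. What we add is the use of all integer shifts of the $B$ winners at once.

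In Chapter 4, the level-by-level comparison with a clairvoyant leader follows [Bha+23]. The uniform variables used there are those of priority sampling [DLT07], and the lower bound is a variant of the standard halving construction.

## 1.4 Notation

Table 1.1: Frequently used symbols.

| Symbol | Meaning |
|---|---|
| $\mathscr A$, $n$ | The action set and its size |
| $T$, $B$ | The horizon and the budget |
| $r_t(a)\in[0,1]$ | Reward of action $a$ in round $t$ |
| $r_t(S)$ | $\max_{a\in S}r_t(a)$ |
| $c_t(\cdot)$ | The cost $1-r_t(\cdot)$ of an action or set |
| $R_t(a)$ | $\sum_{s=1}^t r_s(a)$, with $R_0=0$ |
| $a^\star$ | An action maximizing $R_T$ |
| $S_t$ | The set played in round $t$ |
| $C$ | The algorithm's total cost $\sum_{t=1}^Tc_t(S_t)$, which lies in $[0,T]$ |

# Chapter 2: Background: Multitasking Bandits

## 2.1 Overview

**Definition 2.1** (Multitasking bandits, full feedback). *An adversary fixes reward functions $r_1,\dots,r_T:\mathscr A\to[0,1]$. In round $t$ the agent chooses a set $S_t$ of at most $B$ actions, earns $r_t(S_t)$, and is then shown $r_t$.*

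**Definition 2.2** (Regret). *The agent's* 1-regret *is $\mathscr R_1:=R_T(a^\star)-\sum_{t=1}^Tr_t(S_t)$.*

We assume $1\leqslant B<n$, since playing every action never incurs positive regret.

## 2.2 Follow the Perturbed Multiple Leaders

> **Algorithm 1: FPML($\varepsilon$)**
>
> ***Input:*** *a rate $\varepsilon\in(0,\infty)$ and a budget $B$.*
>
> ***Output:*** *sets $S_1,\dots,S_T$.*
>
> In each round $t$:
>
> 1. Draw $p_t(a)\sim\mathrm{Exp}(\varepsilon)$, with mean $1/\varepsilon$, independently for all $a\in\mathscr A$.
> 2. Let $S_t$ consist of the $B$ actions with the highest *scores* $R_{t-1}(a)+p_t(a)$.

Ties have probability zero and are ignored. The main theorem is obtained by tuning $\varepsilon$ in either of the following bounds, which are [Fal22, Proposition 3.5] and [FO22, Theorem 2] respectively:

$$\mathbb E[\mathscr R_1]\leqslant\frac{\ln n}{\varepsilon}+T(1-\mathrm e^{-\varepsilon})^B,\tag{2.1}$$

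$$(1-\varepsilon^B)\,\mathbb E[C]-\sum_{t=1}^Tc_t(a^\star)\leqslant\frac{1+\ln n}{\varepsilon}.\tag{2.2}$$

We prove the two together.

# Chapter 3: Disjoint Translates: Bounding the Regret of FPML

## 3.1 A new proof

Fix a round $t$ and write $p:=p_t$. This is a random point of $[0,\infty)^{\mathscr A}$ with density $\varepsilon^n\exp(-\varepsilon\sum_ap(a))$. For a fixed set $S$ of $B$ actions, define the *margin* of $a\in S$ to be its lead over the best action outside $S$:

$$m_a(p):=R_{t-1}(a)+p(a)-\max_{b\notin S}\big(R_{t-1}(b)+p(b)\big).$$

The perturbations for which $S$ *wins*, and for which it wins *narrowly*, are

$$W_S:=\{p\geqslant0: m_a(p)>0\ \ \forall a\in S\},\qquad N_S:=\{p\geqslant0: 0<m_a(p)\leqslant1\ \ \forall a\in S\}.$$

Up to ties, $W_S$ is the event $\{S_t=S\}$.

**Lemma 3.1.** $\mathbb P(N_S)\leqslant(1-\mathrm e^{-\varepsilon})^B\,\mathbb P(W_S)$.

*Proof.* Take $k\in\{0,1,2,\dots\}^S$, extended by zero outside $S$. Adding $k$ to $p$ raises each margin $m_a$ by $k_a$ and multiplies the density by $\mathrm e^{-\varepsilon\sum_ak_a}$. On the translate $N_S+k$ we have $m_a\in(k_a,k_a+1]$ for every $a\in S$, so these translates are disjoint subsets of $W_S$. Hence

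$$\mathbb P(W_S)\geqslant\sum_k\mathbb P(N_S+k)=\mathbb P(N_S)\sum_k\mathrm e^{-\varepsilon\sum_ak_a}=\frac{\mathbb P(N_S)}{(1-\mathrm e^{-\varepsilon})^B}.\qquad\square$$

The regret bound follows because the algorithm keeps pace with the top score whenever the win is not narrow.

**Proposition 3.2.** *For every $\varepsilon\in(0,\infty)$, **FPML**($\varepsilon$) satisfies*

$$\mathbb E[\mathscr R_1]\leqslant\frac{\ln n}{\varepsilon}+(1-\mathrm e^{-\varepsilon})^B\,\mathbb E[C].\tag{3.1}$$

*Proof.* For $x\in\mathbb R^{\mathscr A}$ let $\Phi(x):=\mathbb E\max_a(x(a)+p(a))$. Then $\Phi(R_t)-\Phi(R_{t-1})$ is the expected rise in the top score when $r_t$ is added to the scores of round $t$.

On $N_S$ this rise is at most $1=r_t(S)+c_t(S)$. On $W_S\setminus N_S$ some margin exceeds $1$, so the new top score belongs to a member of $S$ and the rise is at most $r_t(S)$. By Lemma 3.1,

$$\begin{aligned}\Phi(R_t)-\Phi(R_{t-1})&\leqslant\sum_{|S|=B}\big(r_t(S)\,\mathbb P(W_S)+c_t(S)\,\mathbb P(N_S)\big)\\&\leqslant\mathbb E[r_t(S_t)]+(1-\mathrm e^{-\varepsilon})^B\,\mathbb E[c_t(S_t)].\end{aligned}\tag{3.2}$$

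Sum over $t$. The left side telescopes, and its endpoints satisfy

$$\Phi(R_T)\geqslant R_T(a^\star)+\frac1\varepsilon,\qquad\Phi(0)\leqslant\int_0^\infty\min(1,n\mathrm e^{-\varepsilon y})\,\mathrm dy=\frac{1+\ln n}{\varepsilon}.\tag{3.3}$$

The first estimate keeps only $a^\star$ in the maximum, and the second is a union bound on $\mathbb P(\max_ap(a)>y)$. Rearranging gives (3.1). $\square$

Since $C\leqslant T$, this proves (2.1). Since $1-\mathrm e^{-\varepsilon}\leqslant\varepsilon$ and $\mathscr R_1=C-\sum_tc_t(a^\star)$, it also proves (2.2), with $\ln n$ in place of $1+\ln n$.

### 3.1.1 Choosing the perturbation rate

Balancing the two terms gives the main theorem.

**Theorem 3.3** ([Fal22, Theorem 3.7]). *With $\varepsilon=(\ln n/T)^{1/(B+1)}$, **FPML**($\varepsilon$) satisfies*

$$\mathbb E[\mathscr R_1]\leqslant2\,T^{\frac1{B+1}}(\ln n)^{\frac B{B+1}}.$$

*This is $O(\log n)$ if $B=\Omega(\log T)$.*

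*Proof.* Proposition 3.2 gives $\mathbb E[\mathscr R_1]\leqslant\ln n/\varepsilon+T\varepsilon^B$, and both terms equal $T^{1/(B+1)}(\ln n)^{B/(B+1)}$. If $B\geqslant\alpha\ln T$ for a constant $\alpha>0$, then $T^{1/(B+1)}\leqslant\mathrm e^{1/\alpha}$. $\square$

The dissertation's other tuning follows in the same way.

**Theorem 3.4** ([Fal22, Theorem 3.6]). *With $n\geqslant3$ and $\varepsilon=\ln\ln n$, **FPML**($\varepsilon$) satisfies*

$$\mathbb E[\mathscr R_1]\leqslant\frac{\ln n}{\ln\ln n}+T\mathrm e^{-B/\ln n}.$$

*The last term is at most $1$ once $B\geqslant\ln n\ln T$.*

*Proof.* In Proposition 3.2, use $C\leqslant T$ and $1-\mathrm e^{-\varepsilon}=1-1/\ln n\leqslant\mathrm e^{-1/\ln n}$. $\square$

*Remark.* The proof also covers an adversary who chooses $r_t$ after seeing rounds $1,\dots,t-1$. Since $p_t$ is drawn afresh, (3.2) holds given the past and $r_t$. Since $\Phi$ is a deterministic function, (3.3) holds for every realized $R_T$.

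# Chapter 4: Horizon-Free Regret Bounds

The proof of the main theorem is complete. It gave the algorithm no credit for rounds in which its reward *exceeds* the rise in the top score, and in this chapter we use a somewhat longer argument to recover that credit.

## 4.1 Upper-bounding the 1-regret

Let $b_t:=\arg\max_a(R_t(a)+p_t(a))$ be the leader after the rewards of round $t$ are added, and put $\gamma:=\min(1,B\mathrm e^{-\varepsilon})$.

**Lemma 4.1.** *For every $D\subseteq\mathscr A$ we have $\mathbb P(b_t\in D)\geqslant\gamma\,\mathbb P(S_t\subseteq D)$.*

*Proof outline.* The map $x\mapsto\mathrm e^{-\varepsilon x}$ turns the scores into independent uniform variables. Given the $B$th smallest of those in $D$, the smallest is on average at most a $1/B$ fraction of it, and Jensen's inequality turns this into a comparison of probabilities. Appendix A has the full proof. $\square$

**Theorem 4.2.** *For every $\varepsilon\in(0,\infty)$, **FPML**($\varepsilon$) satisfies*

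$$\mathbb E[\mathscr R_1]\leqslant\frac{\ln n}{\varepsilon}+(1-\gamma)\,\mathbb E[C].$$

*In particular, for $B\geqslant2$ and $\varepsilon=\ln B$ we have $\mathbb E[\mathscr R_1]\leqslant\ln n/\ln B$ for every $T$.*

*Proof.* Applying Lemma 4.1 to $D=\{a:c_t(a)>y\}$ gives $\mathbb P(c_t(b_t)>y)\geqslant\gamma\,\mathbb P(c_t(S_t)>y)$. Integrating over $y\in[0,1]$ gives $\mathbb E[c_t(b_t)]\geqslant\gamma\,\mathbb E[c_t(S_t)]$. The top score rises by at most $r_t(b_t)$, so

$$\Phi(R_t)-\Phi(R_{t-1})\leqslant1-\gamma\,\mathbb E[c_t(S_t)]=\mathbb E[r_t(S_t)]+(1-\gamma)\,\mathbb E[c_t(S_t)].$$

Now sum over $t$ and use (3.3). $\square$

Bernoulli's inequality gives $1-\gamma\leqslant(1-\mathrm e^{-\varepsilon})^B$, so this bound is never worse than (3.1).

## 4.2 Lower-bounding the 1-regret

**Proposition 4.3.** *Let $m:=\min(T,\lfloor\log_{2B}n\rfloor)$. Every algorithm with budget $B$ has $\mathbb E[\mathscr R_1]\geqslant m/2$ on some fixed reward sequence.*

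*Proof.* Label $(2B)^m$ of the actions by the strings in $\{1,\dots,2B\}^m$, and draw a string $\sigma$ uniformly. In round $t\leqslant m$ give reward $1$ to the actions whose $t$th symbol is $\sigma_t$. All other rewards are $0$.

Action $\sigma$ earns $m$. In round $t\leqslant m$ the set $S_t$ is independent of $\sigma_t$ and covers at most $B$ of the $2B$ symbols, so the algorithm earns at most $m/2$ in total in expectation. Some value of $\sigma$ therefore gives expected regret at least $m/2$. $\square$

Hence **FPML**($\ln B$) is optimal up to an absolute constant whenever $B\geqslant2$, $n\geqslant2B$ and $T\geqslant\log_{2B}n$.

# Chapter 5: Discussion and Future Work

## 5.1 Conclusions

Like the earlier proofs, ours follows the top perturbed score and shows that narrow wins are rare. Table 5.1 lists the steps it makes unnecessary.

Table 5.1: The earlier proofs compared with Chapter 3.

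| In [Fal22] and [FO22] | In Chapter 3 |
|---|---|
| Conditioning on order statistics, a conditional independence argument, then memorylessness | Disjoint translates and a geometric series, with no conditioning |
| An overtaking lemma for the noiseless algorithm, then its transfer to a game with the noise held fixed | The single inequality (3.2) |
| Separate probability estimates for (2.1) and (2.2) | One estimate, since translation preserves the winning set |

The exponent $B$ also has a direct explanation: it is the number of directions in which a narrow win can be translated.

## 5.2 Future work

We have treated only the full feedback 1-regret. The dissertation also considers partial feedback and larger benchmark sets, and it would be interesting to know whether the arguments here extend to those settings.

# References

[Abe+14] Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari. "Online linear optimization via smoothing". In: *Conference on Learning Theory*. 2014.

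[Bha+23] Aditya Bhaskara, Sreenivas Gollapudi, Sungjin Im, Kostas Kollias, and Kamesh Munagala. "Online learning and bandits with queried hints". In: *Innovations in Theoretical Computer Science*. 2023. arXiv:2211.02703.

[DiG+26] Simone Di Gregorio, Anupam Gupta, Stefano Leonardi, and Matteo Russo. "Online convex optimization with sublinear noisy probes". arXiv:2606.14640 (2026).

[DLT07] Nick Duffield, Carsten Lund, and Mikkel Thorup. "Priority sampling for estimation of arbitrary subset sums". In: *Journal of the ACM* 54.6 (2007).

[Fal22] Damon Falck. "Multitasking Bandits: Learning Fail-Safe Action Combinations". Master's dissertation. University of Oxford, 2022.

[FO22] Damon Falck and Thomas Orton. "Trading off resource budgets for improved regret bounds". In: *Advances in Neural Information Processing Systems* 35 (2022). arXiv:2210.05789.

[Han57] James Hannan. "Approximation to Bayes risk in repeated play". In: *Contributions to the Theory of Games* 3 (1957), pp. 97–139.

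[Har26] Jason Hartline. "The economics of no-regret learning algorithms". arXiv:2601.22079 (2026).

[KV05] Adam Kalai and Santosh Vempala. "Efficient algorithms for online decision problems". In: *Journal of Computer and System Sciences* 71.3 (2005), pp. 291–307.

[TaS15] Noam Ta-Shma. "A simple proof of the Isolation Lemma". In: *Electronic Colloquium on Computational Complexity*, TR15-080 (2015).

# Appendix A: Full Proofs

## Proof of Lemma 4.1

*Proof.* We may assume $|D|\geqslant B$ and $D\neq\mathscr A$, as the claim is otherwise trivial. The variables

$$u_a:=\exp\big(-\varepsilon(R_{t-1}(a)+p_t(a))\big)$$

are independent, and $u_a$ is uniform on $(0,\ell_a)$, where $\ell_a:=\mathrm e^{-\varepsilon R_{t-1}(a)}$. Let $Y_1<\dots<Y_B$ be the $B$ smallest of them with index in $D$. Let $Z$ be the smallest with index outside $D$, so that $Z$ is independent of $(Y_1,\dots,Y_B)$.

We have $S_t\subseteq D$ exactly when $Y_B<Z$. Adding $r_t$ to the scores multiplies each $u_a$ by a factor in $[\mathrm e^{-\varepsilon},1]$, so $b_t\in D$ whenever $Y_1<\mathrm e^{-\varepsilon}Z$. Since $\gamma/B\leqslant\mathrm e^{-\varepsilon}$, it suffices to show that

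$$\mathbb P(Y_1<\gamma Z/B)\;\geqslant\;\gamma\,\mathbb P(Y_1<Z/B)\;\geqslant\;\gamma\,\mathbb P(Y_B<Z).\tag{A.1}$$

For $y\geqslant0$ consider the tail functions

$$f(y):=\mathbb P(Y_1>y)=\prod_{a\in D}(1-y/\ell_a)_+,\qquad g(y):=\mathbb P(Z>y)=\prod_{a\notin D}(1-y/\ell_a)_+,$$

where $x_+:=\max(x,0)$. Each is a product of nonnegative, nonincreasing convex functions, and so is itself nonincreasing and convex.

The function $1-f$ is concave and vanishes at $0$, so $1-f(\gamma z)\geqslant\gamma(1-f(z))$. Setting $z=Z/B$ and taking expectations gives the first inequality in (A.1).

For the second, we claim that

$$\mathbb E[Y_1\mid Y_B]\leqslant Y_B/B.\tag{A.2}$$

This is trivial for $B=1$. For $B\geqslant2$, condition on the set $J\subset D$ of actions holding $Y_1,\dots,Y_{B-1}$ and on the values $(u_a)_{a\in D\setminus J}$. These values determine $Y_B$, which is their minimum. The only constraint placed on $(u_a)_{a\in J}$ is that each coordinate lies below $Y_B$, so this vector is uniform on the box $\prod_{a\in J}(0,\min(\ell_a,Y_B))$. Its minimum $Y_1$ is therefore stochastically at most the minimum of $B-1$ independent uniform variables on $(0,Y_B)$, which has mean $Y_B/B$. This proves (A.2).

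Finally, Jensen's inequality, (A.2) and the monotonicity of $g$ give

$$\mathbb P(Y_1<Z/B)=\mathbb E[g(BY_1)]\geqslant\mathbb E\big[g\big(B\,\mathbb E[Y_1\mid Y_B]\big)\big]\geqslant\mathbb E[g(Y_B)]=\mathbb P(Y_B<Z).\qquad\square$$
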